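# The limb number of a skeleton and the worst-case cost of filtering noisy finite-state articulated objects

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how the shape of an articulated object governs the worst-case cost of tracking it. We consider the Dynamic Bayesian Networks used for sub-sample swapping, with finitely many states and boundedly many parents per part, and with transition probabilities bounded away from zero. Let $k$ be the least integer such that every connected component of the skeleton splits into a torso of at most $2^k$ parts and limbs of at most $k$ parts. With $P$ parts and $T$ frames, classical techniques approximate the posterior within $\delta$ in $(PT/\delta)^{2^{O(k)}}$ operations.

Our main result is that a cost of $2^{2^{\Omega(k)}}$ is necessary on *every* skeleton with large $k$, for a fixed number of states and a fixed small noise level. The bound is unconditional for representations built by mixing and swapping sub-samples. It holds for arbitrary algorithms on worst-case observations if 3SAT needs circuits of size $2^{n^{\Omega(1)}}$. With time-varying sensors, it also holds on observations drawn from the model, under the same assumption for learning parity with noise. For classes of skeletons closed under deleting parts, these results give a dichotomy between bounded and unbounded $k$.

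*Keywords:* Object tracking, Particle Filter, Dynamic Bayesian Networks, sub-sample swapping, computational complexity

## 1. Introduction

Tracking an articulated object amounts to estimating, frame after frame, the posterior distribution of a state made of many parts. A plain particle filter may need exponentially many particles for this task [3]. Dubuisson, Gonzales and Nguyen [12] proposed to exploit the skeleton of the object: limbs that are conditionally independent can be swapped between particles. Their experiments vary two features of the object, the number of its arms and their length. Behind these experiments lies a general question. *For which skeletons can swapping, or any other method, make the cost of tracking polynomial?*

Treewidth does not answer this question, because motion is noisy. Unrolled over $T$ frames, even a star with $P$ parts has treewidth at least $\min(P-1,T)$, yet noise makes each leaf forget its past quickly. One could thus hope that noise makes all kinematic trees tractable, or at least all objects whose arms are tractable one by one.

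We show that both hopes fail, and we locate the boundary for finite-state models with bounded in-degree. It is given by one integer, the *limb number* $k$ of the skeleton. The worst-case cost lies between $2^{2^{\Omega(k)}}$ and $(PT/\delta)^{2^{O(k)}}$. The lower bound is our contribution. It holds on each individual skeleton with large $k$, at a fixed small noise level. It is unconditional for swapping representations, and it rests on complexity assumptions for arbitrary algorithms. For example, adding arms of fixed length costs only a polynomial factor. Arms of length $\log P$ can already force a representation of size $2^{P^{\Omega(1)}}$, although a single such arm can be filtered exactly in polynomial time.

The paper is organized as follows. Section 2 defines the models and the representations that swapping produces. Section 3 reviews earlier work. Section 4 introduces the limb number and the upper bound. Section 5 presents the lower bounds, and Section 6 applies them to usual objects. Section 7 concludes. The proofs are gathered in an appendix in Section 8.

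## 2. Theoretical framework: noisy networks and swapping

A *skeleton* is a directed acyclic graph $G$ on $P$ parts, each with at most $\Delta$ parents. The integer $\Delta$ is fixed throughout, and $\Delta=1$ for kinematic trees. Connectivity, paths and subtrees always ignore the direction of the arcs.

**Definition 1 (noisy model).** A model on $G$ with $q$ states and noise $\varepsilon>0$ consists of variables $x_t^v$ and $y_t^v$, for each part $v$ and each frame $1\le t\le T$. The initial state $x_0$ is known. Each $x_t^v$ takes at most $q$ values and is drawn with probabilities
$$p_t^v\big(x_t^v\mid x_{t-1}^v,\,x_t^{\mathrm{pa}(v)}\big)\ge\varepsilon .$$
The observation $y_t^v$ is drawn from a *sensor* $g_t^v(\cdot\mid x_t^v)$. The model is *homogeneous* if neither $p_t^v$ nor $g_t^v$ depends on $t$.

This is the dependence structure of the Object Tracking DBNs of [12]. The goal is to approximate the posterior $\pi_T=p(x_T\mid y_{1:T})$, or its marginal on one part. Errors are measured in total variation.

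Swapping lets a small sample stand for an exponentially large one. The next definition measures the size of such implicit samples.

**Definition 2 (swapping circuit).** A swapping circuit is an acyclic graph in which each node represents a distribution on the states of some set of parts. There are three kinds of nodes:

1. a *leaf* is a point mass on one state of one part;
2. a *product* independently combines two inputs defined on disjoint sets of parts;
3. a *mixture* is a convex combination of inputs defined on the same set of parts.

The output node covers all the parts. The size is the number of nodes and arcs.

These are the smooth decomposable sum-product networks. A set of $N$ weighted particles is a circuit of size $O(NP)$, and so is a product of $N$-particle approximations over disjoint blocks.

On a tree, one may also swap subtrees in all possible ways between particles that share the value of the parent, with product weights. This again gives size $O(NP)$. For each part and each value of its parent, one mixture chooses the value of the part, and products attach the mixtures of its children. Definition 2 also allows swaps that ignore the skeleton, or that differ from one group of particles to another.

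## 3. Dealing with high-dimensional state spaces

The relevant literature can be divided into three classes.

The first class factorizes the approximation. It includes Partitioned Sampling [18], the Boyen–Koller algorithm [6], Rao-Blackwellized filters [11], swapping [12] and Combinatorial Resampling [13]. These works do not characterize the skeletons on which a polynomial cost is possible.

The second class obtains dimension-free guarantees under additional assumptions. Rebeschini and van Handel [21], and Rimella and Whiteley [23], control local errors under mixing conditions that limit the strength of interactions. El Alaoui and Montanari [15] control the error averaged over sites, in static problems on amenable graphs with side information. We allow any fixed interaction strength, and we ask for the joint posterior or for the marginal of a prescribed part.

The third class proves lower bounds. Approximate inference in Bayesian networks is NP-hard [8]. For arbitrary probability tables, bounded treewidth is necessary for efficient inference, under complexity assumptions [7, 17]. Proposition 1 below shows that this criterion is not the right one for noisy dynamics. To our knowledge, no published result characterizes the tractable skeletons in that setting.

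Our construction borrows several ideas. Independent bits observed through noisy differences can be strongly correlated a posteriori, as Rebeschini and van Handel showed [22]. We analyze this effect by minimum-weight decoding and cluster counting, as is done for topological codes [10, 16]. The decomposition of a circuit into balanced products appears in [19], and linear codes are used against such decompositions in [14, 9]. Noisy parities have also served to prove that hidden Markov models are hard to learn [20]. What we add is a construction that fits on every skeleton, whatever its degrees and orientations, together with the parameter for which it is tight.

## 4. Torsos and limbs

### 4.1. The limb number

**Definition 3 (limb number).** In a connected skeleton, a *torso* is a set of parts that contains the parents of all its members. The *limbs* are the connected components left when the torso is removed. The limb number $k(G)$ is the least $k\ge1$ such that every connected component of $G$ has a torso of at most $2^k$ parts whose limbs each have at most $k$ parts.

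The number of limbs is not restricted. Taking all parts as the torso shows that $2^{k(G)}\le 2P$. The notion is related to vertex integrity [2], but it weighs the two sizes very differently: one more part per limb counts as much as doubling the torso.

### 4.2. Filtering with short limbs

Given the trajectory of the torso, the limbs are independent hidden Markov chains that forget their past. Rao-Blackwellization [11] and truncation of the history [1] then give the following bound. Its ingredients are classical, and it serves as the benchmark for Section 5.

**Proposition 1.** *Fix $q$, $\varepsilon$ and $\Delta$. For every model on a skeleton with limb number $k$, all observations of positive probability and every $\delta\le1/2$, a swapping circuit within $\delta$ of $\pi_T$ can be computed in $(PT/\delta)^{2^{O(k)}}$ arithmetic operations.*

All the marginals can be read from this circuit in time polynomial in its size.

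## 5. Lower bounds on every skeleton

### 5.1. Main results

The problem of *learning parity with noise* (LPN) [5] is used here in the following form. One must recover, with probability at least $1/2$, a uniform vector $s\in\mathbb F_2^n$ from $40n^3$ uniformly random linear equations, each wrong independently with probability $1/8$. We consider two hypotheses. Each asserts the existence of some $\gamma>0$ such that, for all large $n$:

- **(H1)** 3SAT on formulas of length $n$ needs Boolean circuits of size $2^{n^\gamma}$.
- **(H2)** LPN in dimension $n$ needs Boolean circuits of size $2^{n^\gamma}$.

Section 5.3 defines constants $q_0$ and $\varepsilon_0>0$ that depend only on $\Delta$. All the models used in our lower bounds have $q_0$ states and noise $\varepsilon_0$. Their dynamics do not depend on time, and their sensor probabilities are at least $\varepsilon_0$.

**Theorem 1.** *Let $G$ be any skeleton whose limb number $k$ is large enough. There is a horizon $T\le2^k$ for which the following statements hold.*

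*(a) There is a model on $G$ with time-varying sensors such that, with probability at least $0.99$ over observations drawn from the model, every swapping circuit within $1/2$ of $\pi_T$ has size at least $2^{2^{k/3}}$.*

*(b) Assume (H1). There are a homogeneous model on $G$ and a part such that every Boolean circuit that estimates the marginal of this part within $1/3$, for all observation sequences, has size at least $2^{2^{ck}}$.*

*(c) Assume (H2). Consider a Boolean circuit that receives a model on $G$ with time-varying sensors, together with observations drawn from this model. If it estimates the marginal of a prescribed part with mean error at most $1/10$ for every such model, then it has size at least $2^{2^{ck}}$.*

*The threshold on $k$ depends only on $\Delta$ and, in (b) and (c), on $\gamma$. The constant $c>0$ depends only on $\gamma$.*

For classes of skeletons, weaker assumptions suffice.

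**Theorem 2 (dichotomy).** *Let $\mathcal G$ be a class of skeletons closed under deleting parts.*

*If the limb number is bounded on $\mathcal G$, then for all fixed $q$ and $\varepsilon$, filtering on $\mathcal G$ takes $(PT/\delta)^{O(1)}$ arithmetic operations.*

*Otherwise, for $q_0$ states and noise $\varepsilon_0$:*

1. *for infinitely many $P$, some posterior on a skeleton of $\mathcal G$ with $P$ parts, at a horizon $T\le P^2$, needs swapping circuits of size $2^{P^{1/3}}$ to reach error $1/2$;*
2. *no polynomial-time algorithm estimates marginals within $1/3$ for all homogeneous models and all observations, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$;*
3. *no polynomial-time algorithm estimates marginals with mean error $1/10$ for all models with time-varying sensors, on observations drawn from the model, unless LPN has polynomial-size circuits.*

### 5.2. Finding registers in a skeleton

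From now on, $K\ge2$ is an integer and $M=2^K$.

**Definition 4 (bank).** A *$K$-bank* in $G$ is a subtree $H$ with at most $2KM^2$ parts that contains $M$ disjoint subtrees $R_1,\dots,R_M$ of $K$ parts each. The $R_j$ are called *registers*. We fix one part $v_j$ in each $R_j$.

**Proposition 2.** *There is a constant $K_0$, depending only on $\Delta$, such that $G$ contains a $K$-bank whenever $K_0\le K\le k(G)/2$.*

### 5.3. Making the posterior compute

Bits are added modulo 2. We write $|\cdot|$ for the size of a set or for the number of nonzero entries of a vector.

**Dynamics.** The initial state is zero. At each frame, part $v$ draws two fresh, independent, uniform *free bits* $a_t^v$ and $b_t^v$. The rest of its state consists of *report bits*, equal to the sums
$$a_t^v+a_{t-1}^v,\qquad a_t^v+a_{t-1}^v+b_t^v,\qquad b_t^v+b_{t-1}^v,$$
$$a_t^u+a_t^v,\qquad b_t^u+b_t^v\qquad\text{for each parent }u\text{ of }v.$$
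Each report bit is flipped independently with probability $2^{-67}$.

**Sensors.** A sensor reads some of the report bits of its part, flipping each one with probability $2^{-67}$. Thus a reading equals the corresponding sum, up to an independent error of probability $\eta\le2^{-66}$. The sensor may also read $a_t^v$, flipping it with probability $1/8$. A *schedule* says which bits are read at each part and each frame.

In a *scheduled model*, the schedule is fixed in advance. In the *homogeneous model*, each sensor chooses uniformly at random which bits to read, and outputs this choice with its readings. The choice is independent of the state. Hence the two models have the same posterior when the schedule and the readings are the same. Both have at most $q_0=2^{2\Delta+5}$ states per part, and all their transition and sensor probabilities exceed some $\varepsilon_0(\Delta)>0$.

**The schedule of a matrix.** Fix a $K$-bank, a matrix $A\in\mathbb F_2^{M\times M}$ and a set $J$ of its rows. Split the $T=M^2$ frames into $M$ *phases* of $M$ consecutive frames. Let $c_j(t)=A_{ji}$ if $t$ is the first frame of phase $i$, and $c_j(t)=0$ if $t$ does not begin a phase. The sensors read the following sums, called *tests*:

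| Test | Sum | Read for |
|---|---|---|
| $\beta(e,t)$ | $b_t^u+b_t^v$ | each edge $e=uv$ of $H$ |
| $\beta(v,t)$ | $b_t^v+b_{t-1}^v$ | each $v\in H$, if $t$ does not begin a phase |
| $\alpha(e,t)$ | $a_t^u+a_t^v$ | each edge $e=uv$ of a register |
| $\alpha(v,t)$ | $a_t^v+a_{t-1}^v+c_j(t)\,b_t^v$ | each $v\in R_j$ |

An edge test is reported by the endpoint that is the child in $G$. The sensors also take the *read-outs* of $a_T^{v_j}$ for $j\in J$. Nothing else is read.

A *configuration* $d$ assigns values to the bits $b_t^v$ for $v\in H$ and to the bits $a_t^v$ for $v$ in a register. Its *output* is $o(d)=(a_T^{v_j})_{j\le M}$. The true configuration, denoted by $x$, is uniform.

For $z\in\mathbb F_2^M$, let $w(z)$ be the configuration in which, throughout phase $i$,
$$b_t^v=z_i\quad(v\in H),\qquad a_t^v=\sum_{i'\le i}A_{ji'}z_{i'}\quad(v\in R_j).$$
The configurations on which every test vanishes are exactly the $w(z)$, and $o(w(z))=Az$.

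Intuitively, the bits $b$ broadcast $z_i$ during phase $i$, and register $j$ accumulates the $j$th entry of $Az$. Corrupting a whole register takes of the order of $K$ errors, so a register keeps its value for a time exponential in $K$. The next proposition makes this precise.

**Proposition 3.** *Consider the scheduled model of $(A,J)$.*

*(i) Let the observations be drawn from the model. There is a configuration $\hat x$, depending only on the test readings, such that*
$$o(x)+o(\hat x)=Az+E .$$
*Here $z$ is uniform and independent of the pair formed by the test readings and $E$, and $\Pr(E_j=1)\le2^{-18}$ for every $j$.*

*(ii) Condition on all the test readings being $0$ and on the read-outs being $r\in\mathbb F_2^J$. Then $o(x)=Az+E$, where $\Pr(E_j=1)\le2^{-18}$ for every $j$. Given $E$, the vector $z$ has probability proportional to $7^{-|(Az+E)_J+r|}$.*

### 5.4. Three consequences

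Write $\rho=\pi_T(a_T^{v_M}=1)$.

**Proposition 4.** *Let $G$ contain a $K$-bank, with $K$ large enough, and let $T=M^2$.*

*(a) In some scheduled model, with probability at least $0.99$ over the observations, every swapping circuit within $1/2$ of $\pi_T$ has size at least $2^{\lfloor M/40\rfloor-24}$.*

*(b) There is an absolute constant $c_0>0$ with the following property. Given the bank, any 3SAT formula of length at most $M^{c_0}$ can be converted in time $M^{O(1)}$ into observations of the homogeneous model. These give $\rho\ge0.99$ if the formula is satisfiable, and $\rho\le0.01$ otherwise. The observations outside $H$ are constant.*

*(c) Suppose that an estimator approximates $\rho$ with mean error at most $1/10$ in every scheduled model. If $n$ is large enough and $40n<M$, then LPN in dimension $n$ can be solved with $n^2$ calls to this estimator and $M^{O(1)}$ further operations.*

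## 6. Application to usual articulated objects

Let $s(G)$ be the size of a swapping circuit needed to reach error $1/2$, in the worst case over horizons $T\le2P$, observations, and models with $q_0$ states and noise $\varepsilon_0$.

**Corollary 1.** *Unconditionally, and uniformly over all skeletons with $P$ large enough,*
$$\log\log s(G)=\Theta\big(k(G)+\log\log P\big).$$
*In particular, $s(G)$ is quasi-polynomial in $P$ along a sequence of skeletons if and only if $k(G)=O(\log\log P)$.*

The table lists some examples. In the first three rows, arcs point away from the center.

| Skeleton | Limb number | Size $s(G)$ |
|---|---|---|
| Star | $1$ | polynomial |
| Center with arms of length $L$ | $\Theta(\min(L,\log P))$ | polynomial for fixed $L$; quasi-polynomial iff $L=O(\log\log P)$; $2^{P^{\Theta(1)}}$ if $L\ge\log P$ |
| Center with $W$ wrists, each carrying $F$ one-part fingers | $\min(F+1,\lceil\log_2(W+1)\rceil)$ | polynomial if $W$ or $F$ is fixed; $2^{P^{\Theta(1)}}$ if $W=F$ |
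| Connected, with bounded degree | $\Theta(\log P)$ | $2^{P^{\Theta(1)}}$ |

The second row describes the objects tested in [12]. The two features varied there have very different effects: the number of arms is harmless when their length is fixed, whereas the length enters doubly exponentially until it reaches $\log P$. The third row shows that a small depth is not enough, since depth two is already hard.

## 7. Conclusion

For noisy finite-state models with bounded in-degree, the limb number determines the worst-case cost of tracking, up to a constant in the second exponent and a logarithmic factor in the first. When it is bounded, mixing and swapping limbs yields a polynomial cost. When it is large, no rule for choosing the swaps yields a small representation. Under (H1) or (H2), no other algorithm is efficient either.

These are statements about the hardest models on a given skeleton, and a particular model may be much easier. Our noise level $\varepsilon_0$ is very small and has not been optimized. The lower bounds for observations drawn from the model use time-varying sensors, and we do not know whether homogeneous sensors suffice. Continuous states, and errors averaged over all parts and frames, are not treated here.

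## 8. Appendix: proofs

**Proof of Proposition 1.** We may assume $\varepsilon\le1/2$. The torsos can be found by exhaustive search in $P^{O(2^k)}$ steps. Distinct components are independent, so we treat each one separately and take the product of the results.

Let $r_t$ be the state of the torso. Given $r_{1:T}$, the limbs are independent hidden Markov chains. The transition matrix of a limb $L$ at frame $t$ depends on $r_t$ only, and its entries lie in $[\varepsilon^k,1]$. Let $m_t^L$ be the law of $x_t^L$ given $r_{1:t}$ and $y_{1:t-1}^L$, and let $g_t^L$ be the likelihood of $y_t^L$. The joint probability of $r_{1:T}$, the final limb states and the observations is
$$p(r_{1:T},y^{\rm torso}_{1:T})\prod_L\Big[m_T^L(x_T^L)\,g_T^L(x_T^L)\prod_{t<T}m_t^L(g_t^L)\Big].\tag{1}$$

We use Hilbert's projective distance,
$$h(\mu,\nu)=\log\max_{i,j}\frac{\mu_i\nu_j}{\mu_j\nu_i},$$
computed on the common support of $\mu$ and $\nu$. Multiplying both vectors by a likelihood does not increase it. By Birkhoff's theorem [4], a matrix with entries in $[\varepsilon^k,1]$ has an image of diameter at most $2k\log(1/\varepsilon)$, and it contracts $h$ by a factor at most $1-\varepsilon^k$.

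Let $\tilde m_t^L$ be computed like $m_t^L$, but starting from a fixed state at frame $t-W$ when $t>W$. Then
$$h(m_t^L,\tilde m_t^L)\le2k\log(1/\varepsilon)(1-\varepsilon^k)^{W-1}.$$
This is at most $\delta/(4PT)$ for some $W\ge2$ with $W=2^{O(k)}\log(PT/\delta)$. Two probability vectors at distance $h$ have all their ratios in $[e^{-h},e^h]$. Over all components there are at most $PT$ factors involving some $m_t^L$. Replacing $m$ by $\tilde m$ therefore changes (1) by a factor in $[e^{-\delta/4},e^{\delta/4}]$. After normalization, the total variation error is at most $\delta$.

The modified expression is a product of terms that each involve at most $W$ consecutive torso states. A forward recursion over the at most $q^{2^kW}$ such sequences sums out the earlier states. The result is a mixture, indexed by the last $W$ torso states, of products of limb distributions. Each limb distribution has at most $q^k$ atoms. The total cost is $(PT/\delta)^{2^{O(k)}}$. □

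**Proof of Proposition 2.** Let $k=k(G)$. Some component $G'$ has no torso of at most $2^{k-1}$ parts with limbs of at most $k-1$ parts. Take a maximal family of disjoint connected sets of $K$ parts in $G'$. Let it have $m$ members and union $S$. By maximality, every component of $G'-S$ has fewer than $K$ parts.

Add to $S$ each of these components that contains a parent of a part of $S$. The resulting set contains the parents of all its members, so it is a torso. It has at most $mK(1+\Delta K)$ parts, and its limbs have fewer than $K$ parts. Hence
$$mK(1+\Delta K)>2^{k-1}\ge2^{2K-1},$$
which gives $m\ge M$ once $K\ge K_0(\Delta)$.

If $G'$ contains a path of $KM$ parts, cutting it into $M$ pieces gives a bank. Otherwise, join $M$ members of the family to one fixed part by paths, each of which has fewer than $KM$ parts. The union is connected and has at most $2KM^2$ parts. Choose a spanning tree of each of the $M$ members, and extend this forest to a spanning tree of the union. □

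**Proof of Proposition 3.** Let $F(d)$ be the set of tests that equal $1$ on the configuration $d$. The map $F$ is linear, and its kernel consists of the $w(z)$.

*Step 1: patterns.* We define two families of sets of tests, called *faces*.

- For an edge $e=uv$ of $H$ and a frame $t$ that does not begin a phase, the face is $\{\beta(e,t),\beta(e,t-1),\beta(u,t),\beta(v,t)\}$.
- For an edge $e=uv$ of $R_j$ and any $t$, the face is $\{\alpha(e,t),\alpha(e,t-1),\alpha(u,t),\alpha(v,t)\}$. We omit $\alpha(e,0)$, and we add $\beta(e,t)$ when $c_j(t)=1$.

The tests of a face sum to zero. Call a set of tests a *pattern* if it meets every face in an even number of tests. Every $F(d)$ is thus a pattern.

Conversely, every pattern $S$ is of the form $F(d)$. At the first frame of each phase, choose the bits $b$ so that the tests $\beta(e,t)$ agree with $S$. This is possible because $H$ is a tree. Define all the other bits so that the tests $\beta(v,t)$ and $\alpha(v,t)$ agree with $S$. By induction on $t$, the faces force agreement on the remaining edge tests.

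Say that two tests are adjacent if they lie in a common face. The connected components of a pattern are its *clusters*. Each cluster is itself a pattern, since the tests of a pattern in any one face belong to the same cluster.

*Step 2: counting.* We claim that at most $2^{12\ell}$ connected patterns of size $\ell$ contain a given test.

Root $H$ arbitrarily. A face met by a pattern $S$ contains at least two tests of $S$. So it contains an edge test of $S$, or the vertex test of the endpoint farther from the root. An edge test lies in at most three faces. A vertex test plays the role of the farther endpoint in at most one face. Hence $S$ meets at most $3\ell$ faces, whatever the degrees in $H$.

Now explore $S$ from the given test. Repeatedly take the first unexamined face that contains a known test of $S$, and record its intersection with $S$. A face has at most five tests, so each record has at most $16$ possible values. The records, padded to length $3\ell$, determine $S$. This proves the claim.

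*Step 3: representatives.* For each connected pattern $S$ we choose a configuration $d_S$ with $F(d_S)=S$ such that:

- (R1) $|o(d_S)|\le|S|$;
- (R2) if $|S|<K$ and $o(d_S)_j=1$, then $S$ contains a test $\alpha(v_j,t)$ with $t>T-|S|$.

If $|S|\ge M$, any choice works. Suppose that $|S|<M$. Every phase then contains a frame that carries no test of $S$, and at this frame $b$ is constant on $H$. By adding a suitable $w(z)$, we make all these constants zero.

Consider a register part $v$ that has no vertex test in $S$. Its bit $b^v$ is constant in each phase, hence always zero. Its bit $a^v$ is then always zero too. So $o(d_S)_j=1$ requires $v_j$ to have a vertex test in $S$, which proves (R1).

If $|S|<K$, every register contains such a part $v$. Moreover, some frame $t_0\in[T-|S|,T]$ carries no test of $S$. At that frame $a$ is constant on $R_j$, hence zero. Since $t_0$ is in the last phase, $c_j(t)=0$ for $t>t_0$. Thus $o(d_S)_j$ is the sum of the tests $\alpha(v_j,t)$ over $t>t_0$, which proves (R2).

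Every configuration can now be written uniquely as
$$d=w(z)+\sum_{S\text{ cluster of }F(d)}d_S .$$
Consequently $o(d)=Az+E$, where $E=\sum_So(d_S)$ depends only on $F(d)$.

*Step 4: sparse errors.* Suppose that $d$ is random and that, for every connected pattern $S$,
$$\Pr\big(S\text{ is a cluster of }F(d)\big)\le2^{-32|S|}.\tag{2}$$
There are at most $4|H|T\le8KM^4$ tests. If $E_j=1$, then either some cluster has at least $K$ tests, or (R2) applies to some cluster. By Step 2,
$$\Pr(E_j=1)\le8KM^4\sum_{\ell\ge K}2^{-20\ell}+\sum_{\ell\ge1}\ell\,2^{-20\ell}\le16K\,2^{-16K}+2^{-19}\le2^{-18}.$$
It remains to verify (2) in each case.

*Step 5: case (i).* Let $\hat x$ disagree with as few test readings as possible, with ties broken by a fixed rule. Put $d=x+\hat x$, and let $S$ be a cluster of $F(d)$.

Adding $d_S$ to $\hat x$ reverses exactly the tests of $S$. By optimality, $\hat x$ agrees with at least half of the readings on $S$. But $x$ and $\hat x$ differ on every test of $S$, so at least half of these readings are wrong. This has probability at most $2^{|S|}\eta^{|S|/2}\le2^{-32|S|}$, which is (2).

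Replacing $x$ by $x+w(z')$, with the same reading errors, preserves the law of $x$. It leaves the test readings, $\hat x$ and $F(d)$ unchanged, and it adds $z'$ to $z$. Hence $z$ is uniform and independent of the test readings and $E$.

*Step 6: case (ii).* Put $\theta=\eta/(1-\eta)$. The posterior probability of a configuration $d$ is proportional to
$$\theta^{|F(d)|}\,7^{-|o(d)_J+r|}.$$
If $S$ is a cluster of $F(d)$, the injective map $d\mapsto d+d_S$ removes $S$ from $F(d)$. By (R1), it changes at most $|S|$ outputs. It therefore multiplies the probability by at least $(7\theta)^{-|S|}$. So $S$ is a cluster with probability at most $(7\theta)^{|S|}\le2^{-32|S|}$, which is (2). The conditional law of $z$ follows from the displayed weight. □

**Proof of Proposition 4(a).** Let $n=\lfloor M/40\rfloor$. We first choose $B\in\mathbb F_2^{M\times n}$ with the following property:

$(\ast)$ For every set $I$ of at least $M/3$ rows, at most $64$ vectors $z$ satisfy $|(Bz)_I|\le M/50$.

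Take $B$ uniformly at random. For fixed $I$ and $z\ne0$, Hoeffding's inequality bounds the probability of $|(Bz)_I|\le M/50$ by $e^{-2(0.44)^2|I|}\le e^{-0.129M}$. These events are independent for linearly independent vectors $z$. The probability that some $I$ admits seven such vectors is thus at most
$$2^M\,2^{7n}\,e^{-0.903M}<1 .$$
For some $B$, these vectors therefore span a space of dimension at most six for every $I$, which gives $(\ast)$.

Let $A$ be $B$ padded with zero columns, and let $J=\emptyset$. By Proposition 3(i), $D=o(x)+o(\hat x)$ equals $Bz+E$ with $z$ uniform in $\mathbb F_2^n$. Let $\mu$ be the posterior law of $D$, and let $U_z$ be the Hamming ball of radius $M/100$ around $Bz$.

Markov's inequality gives $\Pr(|E|>M/100)<10^{-3}$. Hence $\mu(\bigcup_zU_z)\ge0.9$ with probability at least $0.99$ over the observations. Fix such observations. Since $z$ is uniform and independent of $E$ under the posterior, all the balls have the same mass. By $(\ast)$, each point lies in at most $64$ balls. So $\mu(U_z)\le2^{6-n}$.

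Now consider a swapping circuit of size $s$, and call $v_1,\dots,v_M$ the marked parts. Descend from the output node. At a mixture, choose an input at random according to the weights. At a product, move to an input with the most marked parts. Stop at the first node with at most $2M/3$ marked parts; it has more than $M/3$ of them. Conditionally on this node, its parts are independent of all the other parts.

Thus the law $\nu$ that the circuit gives to $D$ is a mixture of at most $s$ distributions. Under each of them, $D_I$ and $D_{I^c}$ are independent for some $I$ with $|I|,|I^c|\ge M/3$.

For one such distribution, let $p_z$ be the probability that $D_I$ is within $M/100$ of $(Bz)_I$. Define $p'_z$ in the same way on $I^c$. The ball $U_z$ has probability at most $p_zp'_z$. By $(\ast)$, we have $\sum_zp_z\le64$ and $\sum_zp'_z\le64$.

Call $z$ *heavy* if $p_z\ge1/640$ for at least one of the $s$ distributions. There are at most $2^{16}s$ heavy vectors. Let $U$ be the union of the balls $U_z$ with $z$ not heavy. Then
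$$\nu(U)\le\frac{64}{640}=0.1,\qquad\mu(U)\ge0.9-2^{22-n}s .$$
An error of at most $1/2$ forces $2^{22-n}s\ge0.3$, hence $s\ge2^{n-24}$. □

**Proof of Proposition 4(b).** We use Håstad's theorem [24]. It gives a polynomial-time map from 3SAT formulas to systems $Bu=h$ of $m$ equations in $n$ unknowns over $\mathbb F_2$, with the following gap. If the formula is satisfiable, some $u$ violates at most $m/20$ equations. Otherwise, every $u$ violates at least $9m/20$ of them.

By repeating all the equations, we may assume that $4$ divides $m$ and that $m\ge2n+20$. For a small enough $c_0$, we then have $5m/4<M$.

The first $n+1$ coordinates of $z$ are called $(u,\zeta)$, and the other columns of $A$ are zero. The rows of $A$ are as follows:

- the first $m$ rows compute $Bu+\zeta h$, with read-out value $0$;
- the next $m/4$ rows compute $\zeta$, with read-out value $1$;
- row $M$ computes $\zeta$ and is not read;
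- the other rows are zero and are not read.

Give the homogeneous model this schedule and these read-outs $r$, with all the test readings equal to $0$.

Consider the cost $|(Az)_J+r|$. For $\zeta=0$, its minimum is $m/4$, attained at $u=0$. For $\zeta=1$, its minimum is at most $m/20$ if the formula is satisfiable, and at least $9m/20$ otherwise. So the minimizing value of $\zeta$ indicates satisfiability, with a margin of at least $m/5$.

Apply Proposition 3(ii). With probability at least $1-126\cdot2^{-18}$, we have $E_M=0$ and $|E_J|\le m/100$. Given such an $E$, the margin is still at least $0.18m$. The wrong value of $\zeta$ then has probability at most
$$2^n\,7^{-0.18m}\le2^{n-m/2}\le2^{-10}.$$
Since $a_T^{v_M}=\zeta+E_M$, the claim follows. □

**Proof of Proposition 4(c).** Let $m=40n$. Take a batch of $m$ LPN equations, $h=Bs+e$. Say that $B$ is *good* if $|Bz|\ge0.4m$ for all $z\ne0$. By Hoeffding's inequality, this fails with probability at most $2^ne^{-0.02m}$, which tends to $0$.

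Let the first $m$ rows of $A$ be those of $B$, padded with zeros, and let $J$ be the set of these rows. Let row $M$ compute $z_1$, and let the other rows be zero.

*The observations nearly determine $a_T^{v_M}$.* Suppose that $B$ is good. By Proposition 3(i), adding $o(\hat x)_J$ to the read-outs gives $(Az)_J+E_J+e'$, where $e'$ is the read-out noise. For large $n$, with probability at least $0.99$, we have
$$|e'|\le0.15m,\qquad|E_J|\le0.04m,\qquad E_M=0 .$$
In that case the nearest codeword of $B$ reveals $z_1$, and $a_T^{v_M}=o(\hat x)_M+z_1$.

The optimal guess of $a_T^{v_M}$ therefore errs with probability $\mathbb E\min(\rho,1-\rho)\le0.01$. It follows that
$$\mathbb E|\rho-a_T^{v_M}|=2\,\mathbb E[\rho(1-\rho)]\le0.02 .$$
The estimator is thus within $0.12$ of $a_T^{v_M}$ on average. After rounding, it equals $a_T^{v_M}$ with probability at least $0.76$.

*The observations can be simulated without knowing $s$.* Draw a uniform configuration $u$ and put $x=u+w(s)$, with $s$ padded with zeros. For every $s$, the configuration $x$ is uniform. Its tests equal those of $u$, so we can generate their readings by adding fresh noise. For the read-outs we use
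$$o(u)_J+h=o(x)_J+e .$$
The pair formed by $x$ and these observations has exactly the law prescribed by the model. Finally, $a_T^{v_M}=o(u)_M+s_1$, and $o(u)_M$ is known. One call to the estimator thus gives $s_1$ with probability at least $3/4$, for every $s$ and large $n$.

The same procedure applies to each coordinate of $s$ after permuting the columns. Use $n$ independent batches per coordinate and take majorities. This recovers $s$ with probability at least $1-ne^{-n/8}$, from $40n^3$ equations and $n^2$ calls. □

**Proof of Theorem 1.** Take $K=\lfloor k/2\rfloor$, so that $T=M^2\le2^k$. Proposition 2 provides a $K$-bank. Statement (a) follows from Proposition 4(a), since $\lfloor M/40\rfloor-24\ge2^{k/3}$ for large $k$.

For (b), a Boolean circuit of size $s$ for the marginal of $v_M$ gives, by Proposition 4(b), a circuit of size $s+M^{O(1)}$ for 3SAT on formulas of length $\lfloor M^{c_0}\rfloor$. For (c), take $n=\lfloor(M-1)/40\rfloor$. Proposition 4(c) gives an LPN circuit of size $n^2s+M^{O(1)}$, once the random bits are fixed by averaging. In both cases, the hypothesis implies $s\ge2^{2^{ck}}$ for some $c>0$ and all large $k$. □

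**Proof of Theorem 2.** The bounded case is Proposition 1. In the unbounded case, Proposition 2 shows that for every large $K$ some member of $\mathcal G$ contains a $K$-bank. Deleting all the other parts leaves a member of $\mathcal G$ with $KM\le P\le2KM^2$, and $T=M^2\le P^2$.

Proposition 4(a) gives statement 1, because $\lfloor M/40\rfloor-24\ge P^{1/3}$ for large $K$. For statements 2 and 3, given an instance of size $n$, choose $K=O(\log n)$ large enough for Proposition 4(b) or 4(c) to apply. The skeleton and its bank have polynomial size and depend only on $n$, so they can be built into the circuit. □

**Proof of Corollary 1 and of the table.** Proposition 1 gives $\log s(G)\le2^{O(k)}\log P$. A circuit has at least one leaf per part, so $s(G)\ge P$. For large $k$, Theorem 1(a) gives $s(G)\ge2^{2^{k/3}}$, at a horizon $T\le2^k\le2P$. These three bounds prove the corollary.

For a star, the center alone is a torso, so $k=1$.

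For a center with arms of length $L$, we have $k\le\min(L,\log_2P+1)$. If $k\le L/2$, the torso contains at least half of each arm, so $2^k\ge P/2$.

For wrists and fingers, the center alone is a suitable torso when $k\ge F+1$. When $k\le F$, the torso must contain the center and all the wrists, and these suffice.

For a connected skeleton of maximum degree $D$, each torso part touches at most $D$ limbs. Hence $P\le2^k(1+Dk)$, and $k=\Theta(\log P)$.

The last column follows from Proposition 1, the corollary, and the fact that any distribution has a circuit of size $O(Pq_0^P)$. □
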